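\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rate}{\mathsf{r}}
\newcommand{\Bl}{\mathrm{Bl}}

\title{Sharp Margin-Based Transfer Bounds for Meta Learning with Prototypes:\\ The Number of Shots Sets the Exponent in the Number of Ways}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guan, Lu, Xiang and Hospedales state a transfer bound in which learning a feature embedding from $n$ tasks with $k$ categories each costs a term of order $k\sqrt{v/n}$, where $v$ is the VC-dimension of the scoring functions. We determine how far this term can be improved for prototypical networks trained on $k$-way $s$-shot episodes with independently drawn categories. For fixed $s$, fixed embedding dimension $d\ge2$ and $n\ge v$, the optimal term is
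\[
k^{-1/\max\{s,2\}}\sqrt{v/n}
\]
up to logarithmic factors. Thus more ways reduce the error, and the number of shots determines how fast. The upper bound assumes nothing about the distribution of the categories, and the lower bound holds for every rule that selects an embedding from the given class. The gain cannot be made dimension free: in dimension of order $\log k$ the optimal term is already $\sqrt{v/n}$. We also settle the regime $n<v$ and obtain, up to logarithmic factors, the number of base categories needed to transfer to unseen ones.
\end{abstract}

\section{Introduction}

Meta-learning based multiclass classification (MLMC) is usually trained on episodes \citep{vinyals}. An episode contains $k$ categories, with $s$ labeled support images and $q$ query images from each. A meta-learner chooses a feature embedding, and a base-learner builds a classifier from the embedded support images. In a prototypical network \citep{snell}, or ProtoNet, this classifier assigns each query to the nearest category mean. A transfer bound says how well the loss on $n$ training episodes predicts the loss on a new one, simultaneously for all candidate embeddings.

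\citet{guan} state such a bound for the margin loss. If the scoring functions have VC-dimension $v$ and are bounded by $b$, and the margin is $\rho$, their term for the sampling of tasks has order
\begin{equation}\label{eq:guan}
\frac b\rho\,k\sqrt{\frac vn}.
\end{equation}
They emphasize that it is linear in $k$ and free of the feature dimension, apply it to ProtoNet on $k$-way $s$-shot episodes, and ask whether a tighter bound exists.

There are two natural guesses for the truth when categories are drawn independently. If each episode counts as one observation, the term should be $\sqrt{v/n}$. If each category counts as one observation, it should be $\sqrt{v/(nk)}$. The difficulty is that the categories of an episode compete. A single prototype can act as a \emph{hub} and capture queries from many other categories. We show that in fixed dimension $d\ge2$ the second guess is right for one or two shots, and that both guesses are wrong from three shots on.

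This paper makes three contributions.

\noindent\textbf{(1)} Under the assumptions of \citet{guan} on the scores, we prove a transfer bound for ProtoNet in which, for fixed $s$ and dimension, the factor $k$ in \eqref{eq:guan} becomes $k^{-1/\max\{s,2\}}$ up to logarithms (Theorem~\ref{thm:upper}). The ratio $b/\rho$ enters only through a logarithm. To our knowledge, no earlier transfer bound has a task-sampling term that decreases with the number of ways.

\noindent\textbf{(2)} We construct linear embeddings into the plane for which no meta-learner has a better exponent (Theorem~\ref{thm:lower}). In dimension of order $\log k$, the same construction rules out any decay in $k$. A bound can therefore be dimension free or decrease with $k$, but not both.

\noindent\textbf{(3)} For episodes resampled from a finite set of base categories, we determine how many base categories are needed for excess risk $\epsilon$ (Corollary~\ref{cor:base}). With five shots in fixed dimension $d\ge2$, for example, the answer is $k+v\min\{\epsilon^{-5},k^{3/5}\epsilon^{-2}\}$ up to logarithms.

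Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:conclusion} lists what remains open. The proofs follow in the supplementary material.

\section{Preliminary}\label{sec:prelim}

Throughout, $k\ge2$ and $s,q,n,d\ge1$ are integers, $\|\cdot\|$ is the Euclidean norm, and $B(x,r)$ is a closed ball. The symbols $C,C_1,c_0$ denote positive absolute constants, and $C$ may change between occurrences. We make the usual measurability assumptions for suprema.

\subsection{Learning Setup}

\textbf{Categories and Episodes.} A category is a probability measure $P$ on an input space $\mathcal X$. The environment is specified by an arbitrary distribution $\Lambda$ over categories, as in \citet{zheng} and \citet{galanti}. A \emph{record} is obtained by drawing $P\sim\Lambda$ and then $s$ support points and $q$ query points independently from $P$. An episode $\mathbf Z=(Z_1,\dots,Z_k)$ consists of $k$ independent records, so it has $m=k(s+q)$ points. The training data are $n$ independent episodes $\mathbf Z^1,\dots,\mathbf Z^n$.

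\medskip\noindent\textbf{Algorithms.} Let $\mathcal D$ be a class of feature maps $\varphi:\mathcal X\to\R^d$. The \emph{prototype} $c_i$ is the mean of the embedded support points of $Z_i$, and the base-learner outputs the scores
\[
f_\varphi(x,i)=-\|\varphi(x)-c_i\|^2 .
\]
A meta-learner is a possibly randomized rule that selects $\hat\varphi\in\mathcal D$ from the training data.

\subsection{Margin Loss and Transfer Risk}

Let $\Phi_\rho(u)=\min\{1,\max\{0,1-u/\rho\}\}$, and let $Q_i$ be the list of queries in $Z_i$. The episode loss is
\[
\hat\ell_\varphi(\mathbf Z)=\frac1{kq}\sum_{i=1}^k\sum_{x\in Q_i}\Phi_\rho\Big(f_\varphi(x,i)-\max_{j\ne i}f_\varphi(x,j)\Big).
\]
The transfer risk and its empirical counterpart are
\[
R(\varphi)=\E\,\hat\ell_\varphi(\mathbf Z),\qquad \hat R(\varphi)=\frac1n\sum_{l=1}^n\hat\ell_\varphi(\mathbf Z^l).
\]

\citet{guan} average the empirical loss over all $m$ points, including those given to the base-learner, and their bound has an additional term in $m^{-1/2}$. With held-out queries no such term is needed \citep[see][]{chen}, so we compare only with \eqref{eq:guan}. The two empirical losses differ by at most $s/(s+q)$. Our lower bound holds for every $q$, so for large $q$ it applies to both.

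\subsection{VC-dimension and Rate Function}

\begin{defn}[Scoring Class]
The class of scoring functions is
\[
\Pi_1\mathcal F=\Big\{x\mapsto-\Big\|\varphi(x)-\frac1s\sum_{i=1}^s\varphi(x_i)\Big\|^2:\ \varphi\in\mathcal D,\ x_1,\dots,x_s\in\mathcal X\Big\}.
\]
Its VC-dimension is that of the subgraphs $\{(x,t):t<g(x)\}$, $g\in\Pi_1\mathcal F$.
\end{defn}

\begin{defn}[Rate Function]
Let $p=\max\{s,2\}$. For $\kappa,V\ge1$, put
\[
\rate(\kappa,V)=\min\bigg\{1,\ \kappa^{-1/p}\sqrt{\frac Vn},\ \Big(\frac V{\kappa n}\Big)^{1/p}\bigg\}.
\]
\end{defn}

The second entry is the smallest when $V\le n$. We think of $\kappa$ as an effective number of ways. The upper and lower bounds use, respectively,
\[
\kappa_-=\max\Big\{1,\frac{k}{(3s)^{2d}\ln^2(ek)}\Big\},\qquad
\kappa_+=\max\big\{1,\,k\,e^{-d/32}\big\}.
\]

\section{Theoretical Results}\label{sec:results}

We state the two main theorems first and then the results on which they rest.

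\begin{thm}[\textbf{Transfer Bound for ProtoNet with VC-dimension}]\label{thm:upper}
Suppose that $\Pi_1\mathcal F$ has VC-dimension at most $v$, where $v\ge1$, and is uniformly bounded by $b$. For every $\Lambda$, $\rho>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{\varphi\in\mathcal D}|R(\varphi)-\hat R(\varphi)|\le C\,\rate(\kappa_-,V),\qquad
V=dv\ln\big(nmd(1+b/\rho)\big)+\ln\frac1\delta .
\]
If $\mathcal D$ is finite, the same holds with $V=\ln(3|\mathcal D|/\delta)$ and no assumption on the scores.
\end{thm}

\begin{thm}[\textbf{Lower Bound for Every Meta-Learner}]\label{thm:lower}
Let $d\ge2$ and $v\ge10(d+1)$. There are a margin $\rho>0$ and a class $\mathcal D$ of at most $2^{v}$ linear feature maps into $\R^d$ with the following properties.
\begin{enumerate}
\item[(i)] The class $\Pi_1\mathcal F$ has VC-dimension at most $v$ and is bounded by some $b\le Cs^6k^4\rho$. If $d\ge32\ln(100sk)$, then $b\le Cs^4\rho$.
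\item[(ii)] For every meta-learner, even one that is told its $nk$ training categories exactly, there is a $\Lambda$ such that
\[
\E R(\hat\varphi)-\min_{\varphi\in\mathcal D}R(\varphi)\ge\frac{c_0}s\,\rate(\kappa_+,v).
\]
\item[(iii)] There is a $\Lambda$ such that $\E\sup_{\varphi\in\mathcal D}\big(R(\varphi)-\hat R(\varphi)\big)\ge\frac{c_0}s\,\rate(\kappa_+,v)$.
\end{enumerate}
\end{thm}

For fixed $s$ and $d\ge2$, the two theorems agree up to logarithmic factors for all $n$, $k$ and $v\ge10(d+1)$. Table~\ref{tab:rates} shows the case $n\ge v$. The exponent of $k$ remains $-1/p+o(1)$ as long as $d=o(\log k)$. When $n<v$, the rate is $\min\{1,(v/(nk))^{1/p}\}$, so even one episode suffices if it has enough ways.

\begin{table}[ht]
\centering
\caption{The task-sampling term for fixed $s$ and $n\ge v\ge10(d+1)$. Each of the last three rows is both an upper and a lower bound, up to logarithmic factors.}\label{tab:rates}
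\medskip
\begin{tabular}{lll}
\toprule
Source & Regime & Term\\
\midrule
\citet{guan} & any $d$ & $(b/\rho)\,k\sqrt{v/n}$\\
\midrule
Theorems~\ref{thm:upper} and~\ref{thm:lower} & fixed $d\ge2$, $s\le2$ & $k^{-1/2}\sqrt{v/n}$\\
 & fixed $d\ge2$, $s\ge3$ & $k^{-1/s}\sqrt{v/n}$\\
 & $d=\lceil32\ln(100sk)\rceil$ & $\sqrt{v/n}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Concentration Bound for One Episode}\label{sec:conc}

The main step toward Theorem~\ref{thm:upper} concerns a single embedding and a single episode.

\begin{thm}[\textbf{Concentration of the Episode Loss}]\label{thm:conc}
For every $\varphi:\mathcal X\to\R^d$, every $\Lambda$ and every $\rho>0$,
\[
\E\exp\bigg(\kappa_-\Big|\frac{\hat\ell_\varphi(\mathbf Z)-R(\varphi)}{C}\Big|^p\bigg)\le2 .
\]
\end{thm}

Changing one record can change the episode loss by a constant, so the bounded differences inequality does not give this. We instead control how many queries a small \emph{set} of prototypes can capture.

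Fix $\tau>0$. Take one embedded query $x_i$ from a fixed position in each record, and put
\begin{equation}\label{eq:balls}
B_i=B\Big(x_i,\sqrt{\|x_i-c_i\|^2+\tau}\Big),\qquad \Bl(i)=\{j\ne i:c_j\in B_i\}.
\end{equation}
Query $i$ has margin at most $\tau$ exactly when $\Bl(i)\neq\emptyset$, and we then call it \emph{blocked}. For $T\subseteq[k]$, let
\[
\chi(T)=\#\{i:\ \emptyset\ne\Bl(i)\subseteq T\}
\]
count the queries blocked by members of $T$ alone. Write $J=(3s)^{2d}$, $L=\ln(ek)$ and
\[
\psi(g)=129\,k\,(JLg/k)^{1/p}.
\]

\begin{thm}\label{thm:block}
For every integer $1\le t\le k$, with probability at least $1-e^{-t}$, every $T\subseteq[k]$ with $|T|\ge t$ satisfies $\chi(T)\le\psi(|T|)$.
\end{thm}

The exponent has a simple explanation. A convex region that receives a query with probability $\eta$ receives a prototype with probability at least $\eta^s$, because all $s$ shots can fall in it. A hub can have the region to itself only if $k\eta^s$ is not large, that is, if $\eta$ is at most about $k^{-1/s}$. Theorem~\ref{thm:block} shows further that $g$ hubs together capture a fraction of only about $(g/k)^{1/p}$. This is much less than the sum of $g$ individual bounds, and it yields the tail exponent $p$ in Theorem~\ref{thm:conc}.

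\subsection{Covering Bound for Feature Maps}

One embedding produces different scoring functions in different episodes. A cover of $\Pi_1\mathcal F$ therefore does not by itself cover the episode losses. The following result supplies this step, at the price of the factor $d$ in $V$.

\begin{thm}\label{thm:cover}
Under the assumptions on the scores in Theorem~\ref{thm:upper}, let $X\subseteq\mathcal X$ be finite and nonempty, and let $\gamma>0$. Then $\mathcal D$ can be partitioned into at most
\[
|X|^d\Big(|X|\Big\lceil\frac{40d^2b}{\rho\gamma}\Big\rceil+1\Big)^{(d+1)v}
\]
cells such that two maps in the same cell have losses within $\gamma$ of each other on every episode with points in $X$.
\end{thm}

\subsection{Hub Construction for the Lower Bound}

In the simplest case of Theorem~\ref{thm:lower}, an ordinary category is indexed by a unit vector $w\in\R^2$. It puts a small mass $\eta$, of order $k^{-1/s}$, at $w$. Its other mass is arranged so that its prototype is either $w$, or $2.2w$, or far from the unit circle. The first case requires all $s$ shots to be rare, so most episodes do not contain it. A query at $w$ is then classified correctly with constant probability.

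A prototype at the origin captures all these queries at once. We let such a hub occur in a constant fraction of the episodes, and let the embedding decide which of two types of category is sent to the origin. The meta-learner must learn which type is less frequent. It sees only about one such category per episode, however large $k$ is, and each hub costs order $k^{-1/s}$.

\subsection{From Episodes to Base Categories}

In practice, episodes are resampled from a finite training set. Suppose that this set consists of $K\ge k$ independent base categories from $\Lambda$, each with a fixed number, at least $s+q$, of independent images. Let $\tilde R(\varphi)$ be the average loss over all episodes formed from distinct base categories and distinct images.

\begin{cor}\label{cor:base}
Under the assumptions of Theorem~\ref{thm:upper},
\[
\E\sup_{\varphi\in\mathcal D}|R(\varphi)-\tilde R(\varphi)|\le C\,\rate(\kappa_-,V),
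\]
where $n=\lfloor K/k\rfloor$ and $\delta=1/(nk)$. Conversely, Theorem~\ref{thm:lower}(ii) applies to every meta-learner that uses this training set, with $n=\lceil K/k\rceil$.
\end{cor}

A minimizer of $\tilde R$ has excess risk at most twice the supremum above. Hence, for fixed $s$ and $d\ge2$, for $v\ge10(d+1)$ and for small $\epsilon$, the least $K\ge k$ that guarantees expected excess risk $\epsilon$ is
\begin{equation}\label{eq:base}
k+v\min\big\{\epsilon^{-p},\ k^{1-2/p}\epsilon^{-2}\big\}
\end{equation}
up to logarithmic factors. In dimension $\lceil32\ln(100sk)\rceil$ it is $kv/\epsilon^2$ instead.

\section{Related Work}\label{sec:related}

The environment model is due to \citet{baxter}. \citet{maurer} point out that in a general environment the task-sampling term cannot improve with the size of a task. Our gain uses the independence of the categories and the geometry of ProtoNet, so Theorem~\ref{thm:upper} has a narrower scope than the statement of \citet{guan}. Theorem~\ref{thm:lower} limits every bound that covers this case.

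\medskip\noindent\textbf{Dependence on the Number of Categories.} For a single task, \citet{maximov} show that linear dependence on $k$ is tight for the Rademacher complexity of general margin classes. \citet{lei19} obtain logarithmic dependence under constraints that couple the categories, and \citet{lei23} obtain logarithmic dependence on the number of negatives in contrastive learning. In the contrastive bound of \citet{li}, one term decreases with the number of negatives, but the $n^{-1/2}$ sampling term does not. These results concern other sampling models. The analogous improvement of \eqref{eq:guan} would end at $\sqrt{v/n}$, which by Theorem~\ref{thm:lower} is the limit of any dimension-free analysis.

\medskip\noindent\textbf{Transfer to Unseen Categories.} The closest setting is that of \citet{galanti}, who also study nearest-mean classifiers and independent categories. Their term for the sampling of $K$ base categories is of order $k/\sqrt K$, times a norm-based complexity and logarithms. For contrastive tuples resampled from a pool of size $K$, \citet{hieu} obtain order $\sqrt{k/K}$ for large $k$, by splitting a U-statistic into independent blocks. In fixed dimension, Corollary~\ref{cor:base} gives
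\[
\min\big\{k^{1/2-1/p}\sqrt{v/K},\ (v/K)^{1/p}\big\}
\]
up to logarithms, with a matching lower bound. The complexity measures and empirical losses in these papers differ from ours, so this compares only the dependence on $k$ and $K$. \citet{zheng} study how the \emph{expected} accuracy varies with $k$, and \citet{cao} study how it varies with $s$. Our results concern the fluctuations around this expectation.

\medskip\noindent\textbf{Nearest Neighbors and Hubs.} Hubness in high dimension was documented by \citet{rado}. In fixed dimension, the cone argument of \citet{stone} limits the influence of one point on a nearest neighbor rule, and leads to concentration at the square-root rate \citep{dgl}. The one-shot case of Theorem~\ref{thm:conc} is close to this classical theory, and Lemma~\ref{lem:chains} is a variant of the cone argument. With several shots, prototypes and queries have different distributions. The new geometric ingredient is Lemma~\ref{lem:shots}, which compares them. We combine it with the compression argument of \citet{lw}, balanced loads as in \citet{hajek}, and the convex distance inequality of \citet{talagrand}. The lower bound uses Assouad's method \citep[see][]{tsybakov}.

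\section{Conclusion and Future Work}\label{sec:conclusion}

For ProtoNet with independent categories in fixed dimension $d\ge2$, the factor $k$ in the task-sampling term can be improved to $k^{-1/\max\{s,2\}}$ up to logarithms, and no further. The gain appears only when $k$ is exponentially large in $d$. It therefore does not sharpen guarantees for five-way benchmarks with wide embeddings, and Theorem~\ref{thm:lower} shows that a condition of this kind is necessary.

Three questions remain. (i) The bases $(3s)^2$ and $e^{1/32}$ of the dimension factors do not match, and we have not determined the logarithms or the factors $d$ and $1/s$. (ii) The hard categories are far from Gaussian, and regularity assumptions might restore the exponent $1/2$ for every $s$. (iii) We do not know the exponent for SVM base-learners or for the cross-entropy loss.

\newpage
\appendix
\begin{center}\textbf{\large SUPPLEMENTARY MATERIAL}\end{center}

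Section~\ref{app:aux} collects standard tools and proves two geometric lemmas. Section~\ref{app:conc} proves Theorems~\ref{thm:block} and~\ref{thm:conc}, and Section~\ref{app:upper} proves Theorems~\ref{thm:cover} and~\ref{thm:upper}. Section~\ref{app:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{app:base} proves Corollary~\ref{cor:base}.

\section{Auxiliary Results}\label{app:aux}

We use the following published facts.

\begin{enumerate}
\item[(F1)] \emph{Convex distance inequality} \citep{talagrand}. On a product of $k$ probability spaces, put
\[
\mathrm{dist}(\omega,A)=\sup_{a\in[0,\infty)^k,\ \|a\|\le1}\ \inf_{\omega'\in A}\sum_{j:\,\omega_j\ne\omega'_j}a_j .
\]
Then $\PP(A)\,\PP\big(\mathrm{dist}(\cdot,A)\ge2\sqrt t\big)\le e^{-t}$ for $t>0$.

\item[(F2)] \emph{Subgaussian averages} \citep[Section 2.6]{vershynin}. If $X_1,\dots,X_n$ are independent and centered with $\E e^{X_l^2}\le2e$, then $|\frac1n\sum_lX_l|\le C\sqrt{V/n}$ with probability at least $1-2e^{-V}$.

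\item[(F3)] \emph{VC bounds} \citep[see][Chapter 13]{dgl}. A set system of VC-dimension at most $v$ has at most $(N+1)^v$ traces on $N$ points, and at most $(eN/v)^v$ if $N\ge v$. If $g_0$ is fixed and $g$ ranges over a $v$-dimensional vector space of functions, the sets $\{g_0+g>0\}$ have VC-dimension at most $v$.

\item[(F4)] \emph{Spherical caps} \citep[Lemma 2.2]{ball}. If $w'$ is uniform on the unit sphere of $\R^d$ and $\|w\|=1$, then $\PP(\langle w,w'\rangle\ge t)\le e^{-dt^2/2}$ for $0\le t<1$.
\end{enumerate}

In the rest of this section and in the next, $\varphi$ is fixed, and we identify each category with its image in $\R^d$. Let $M$ be the law of $c_1$, and let $\nu$ be the law of the ball $B_1$ in \eqref{eq:balls}. Put $\theta=1/(2s^2)$. For $B=B(x,r)$, write $B^-=B(x,(1-\theta)r)$.

\begin{lemma}\label{lem:shots}
Let $\mathcal B$ be a Borel set of balls, and let $U\subseteq\R^d$ be a Borel set that contains $B^-$ for every $B\in\mathcal B$. Then
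\[
\nu(\mathcal B)^s\le(s+1)M(U).
\]
\end{lemma}

\begin{proof}
Condition on a category $P$ and its prototype $c$, and let
\[
A=\Big\{x:\ B\big(x,\sqrt{\|x-c\|^2+\tau}\big)\in\mathcal B\Big\}.
\]
The query is independent of $c$ given $P$, so $\nu(\mathcal B)=\E P(A)$.

We claim that for any $x_0,\dots,x_s\in A$, at least one of the $s+1$ leave-one-out means lies in $U$. Put $y_i=x_i-c$ and $\Sigma=\sum_{i=0}^sy_i$. Then
\[
\sum_{i=0}^s\|\Sigma-y_i\|^2=(s-1)\|\Sigma\|^2+\sum_{i=0}^s\|y_i\|^2\ \ge\ \sum_{i=0}^s\frac1s\sum_{j\ne i}\|y_j\|^2 .
\]
Hence some $i$ satisfies $\|\Sigma-y_i\|^2\ge\frac1s\sum_{j\ne i}\|y_j\|^2$. For $\bar x=\frac1s\sum_{j\ne i}x_j$, this gives
\[
\sum_{j\ne i}\|x_j-\bar x\|^2=\sum_{j\ne i}\|y_j\|^2-\frac{\|\Sigma-y_i\|^2}s\le\Big(1-\frac1{s^2}\Big)\sum_{j\ne i}\|y_j\|^2 .
\]
So $\|x_j-\bar x\|\le(1-\theta)\|x_j-c\|$ for some $j$. The ball of $x_j$ belongs to $\mathcal B$ and has radius at least $\|x_j-c\|$. Thus $\bar x\in U$, as claimed.

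If $P(A)>0$, apply the claim to independent points from $P(\,\cdot\mid A)$. By exchangeability, the mean of $s$ such points lies in $U$ with probability at least $1/(s+1)$. A fresh prototype $c'$ of $P$ therefore satisfies
\[
\PP(c'\in U\mid P,c)\ge\frac{P(A)^s}{s+1},
\]
and this also holds if $P(A)=0$. The unconditional law of $c'$ is $M$. Taking expectations and applying Jensen's inequality proves the lemma.
\end{proof}

\begin{lemma}\label{lem:chains}
There are compact convex sets $H_1,\dots,H_J\subseteq\R^d$, each containing $0$, with the following property. Whenever $r>0$ and $z\in B=B(x,r)$, some $a\in[J]$ satisfies
\[
B^-\subseteq z+rH_a\subseteq B.
\]
\end{lemma}

\begin{proof}
By comparing volumes, a maximal $\theta/2$-separated subset of $B(0,1)$ has at most $(1+4/\theta)^d=(1+8s^2)^d\le J$ points. So $B(0,1)$ is a union of nonempty sets $\Xi_1,\dots,\Xi_J$ of diameter at most $\theta$, with repetitions allowed. Put $H_a=\bigcap_{\xi\in\Xi_a}B(\xi,1)$, which contains $0$. If $\xi=(x-z)/r$ lies in $\Xi_a$, then $B(\xi,1-\theta)\subseteq H_a\subseteq B(\xi,1)$. Now scale by $r$ and translate by $z$.
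\end{proof}

\section{Concentration Bound for One Episode}\label{app:conc}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Fix $T$ of size $g\ge1$ and put $u=JLg/k$. We first show that
\begin{equation}\label{eq:oneT}
\PP\big(\chi(T)>\psi(g)\big)\le4e^{-4Lg}.
\end{equation}
If $u\ge1/100$, then $\psi(g)\ge k$ and there is nothing to prove. Otherwise $Jg<k/100$, and we can split $[k]\setminus T$ into sets $I_1,I_2$, each of size at least $k/3+Jg$. Condition on the records in $T$.

For $j\in T$ and $a\in[J]$, let $U_{j,a}$ be the union of those sets $c_j+rH_a$, $r>0$, that contain no prototype indexed by $I_2$. Put $U=\bigcup_{j,a}U_{j,a}$.

The sets $c_j+rH_a$ increase with $r$. For each $i\in I_2$, the set of $r$ with $c_i\notin c_j+rH_a$ is therefore an initial interval of $(0,\infty)$, possibly empty. The intersection of these finitely many intervals is one of them. Thus $U_{j,a}$ is determined by a single prototype from $I_2$.

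It follows that $U$ is one of at most $k^{Jg}$ candidates, indexed by the maps $T\times[J]\to I_2$. Each candidate depends on at most $Jg$ prototypes from $I_2$ and is independent of at least $k/3$ others. Since $U$ contains none of these others,
\[
\PP\big(M(U)>15u\big)\le k^{Jg}(1-15u)^{k/3}\le e^{JLg-5JLg}\le e^{-4Lg}.
\]

Now condition also on the records in $I_2$, and suppose that $M(U)\le15u$. Let $\mathcal B$ consist of the balls of positive radius that contain a prototype from $T$ and none from $I_2$. Lemma~\ref{lem:chains} gives $B^-\subseteq U$ for each $B\in\mathcal B$. By Lemma~\ref{lem:shots},
\[
\nu(\mathcal B)\le\big(15(s+1)u\big)^{1/s}\le30u^{1/p}.
\]
The count $Y=\#\{i\in I_1:B_i\in\mathcal B\}$ is conditionally binomial, so $\E e^Y\le\exp(60ku^{1/p})$. By Markov's inequality, except with probability $e^{-4Lg}$,
\[
Y\le60ku^{1/p}+4Lg\le64ku^{1/p}.
\]

Every $i\in I_1$ counted by $\chi(T)$ is counted by $Y$. The same argument applies with $I_1$ and $I_2$ exchanged, and $T$ itself contributes at most $g\le ku^{1/p}$ indices. This proves \eqref{eq:oneT}. A union bound over $T$ finishes the proof, because
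\[
\sum_{g\ge t}4k^ge^{-4Lg}\le4\sum_{g\ge t}e^{-3g}\le e^{-t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
If $\kappa_-=1$, the claim holds for $C\ge2$, since the loss lies in $[0,1]$. So assume $\kappa_-=k/(JL^2)$.

\medskip\noindent\textbf{Reduction to a count.} We have $\Phi_\rho(u)=\frac1\rho\int_0^\rho\mathbf 1\{u\le\tau\}\,d\tau$. Hence $\hat\ell_\varphi$ is the average, over $\tau\in(0,\rho)$ and the $q$ query positions, of $W/k$, where
\[
W=\#\{i:\Bl(i)\ne\emptyset\}.
\]
By Jensen's inequality it suffices to prove the theorem for each such $W/k$. Fix an integer $1\le t\le k$, and let $\mathcal G$ be the event in Theorem~\ref{thm:block}.

\medskip\noindent\textbf{Balanced loads.} Fix an episode $\omega\in\mathcal G$. Let each blocked query $i$ distribute one unit of weight among the members of $\Bl(i)$, and let $\alpha_j$ be the total weight received by $j$. Choose the weights to minimize $\sum_j\alpha_j^2$.

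Each query then gives weight only to the least loaded members of $\Bl(i)$, since otherwise a small transfer would decrease the sum. Suppose that $T$ has the form $\{j:\alpha_j\ge y\}$ or $\{j:\alpha_j>y\}$. Any query that gives weight to $T$ has $\Bl(i)\subseteq T$, so
\begin{equation}\label{eq:level}
\sum_{j\in T}\alpha_j\le\chi(T).
\end{equation}

Order the loads as $\alpha_{(1)}\ge\dots\ge\alpha_{(k)}$. For $g\ge t$, apply \eqref{eq:level} to $T=\{j:\alpha_j\ge\alpha_{(g)}\}$, which has at least $g$ elements. Since $\psi(g)/g$ decreases in $g$,
\begin{equation}\label{eq:loads}
\alpha_{(g)}\le\frac{\psi(|T|)}{|T|}\le\frac{\psi(g)}g\qquad(g\ge t).
\end{equation}
The set $\{j:\alpha_j>\alpha_{(t)}\}$ has fewer than $t$ elements. By \eqref{eq:level} and the monotonicity of $\chi$, its total load is at most $\psi(t)$. Therefore
\begin{equation}\label{eq:top}
\sum_{g\le t}\alpha_{(g)}\le\psi(t)+t\alpha_{(t)}\le2\psi(t).
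\end{equation}
For the remaining loads, \eqref{eq:loads} gives
\begin{equation}\label{eq:rest}
\sum_{g>t}\alpha_{(g)}^2\le\psi(t)^2t^{-2/p}\sum_{t<g\le k}g^{2/p-2}\le\frac{3L^{2/p}\psi(t)^2}{t}.
\end{equation}
Here the last sum is at most $3t^{2/p-1}$ if $p\ge3$, and at most $L$ if $p=2$.

Put $a_j=1$ for the $t$ indices with the largest loads, and $a_j=1+\alpha_j$ for the others. From \eqref{eq:rest} and $\sqrt{kt}\le\psi(t)$ we obtain
\begin{equation}\label{eq:norm}
\sqrt t\,\|a\|\le3L^{1/p}\psi(t).
\end{equation}

\medskip\noindent\textbf{Comparison of two episodes.} Let $\omega'$ be any episode, and let $I$ be the set of positions where its records differ from those of $\omega$. A query $i\notin I$ that is blocked in $\omega$ but not in $\omega'$ has $\Bl(i)\subseteq I$ in $\omega$, so it gives all its weight to $I$. Together with \eqref{eq:top}, this yields
\[
W(\omega)-W(\omega')\le\sum_{j\in I}(1+\alpha_j)\le2\psi(t)+\sum_{j\in I}a_j .
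\]
Let $A=\{W\le y\}$. If $\omega\in\mathcal G$ and $\mathrm{dist}(\omega,A)<2\sqrt t$, then \eqref{eq:norm} gives $W(\omega)<y+\Delta_t$, where
\[
\Delta_t=8L^{1/p}\psi(t)=1032\,k\,(t/\kappa_-)^{1/p}.
\]
By (F1) and Theorem~\ref{thm:block}, for every real $y$,
\[
\PP(W\le y)\,\PP(W\ge y+\Delta_t)\le2e^{-t}.
\]

Let $y_0$ be a median of $W$. Taking $y=y_0$ and $y=y_0-\Delta_t$ gives
\[
\PP(|W-y_0|\ge\Delta_t)\le8e^{-t}.
\]
This also holds for integers $t>k$, since then $\Delta_t>k$. Integrating the tail shows that $\E F(|W-y_0|)\le2$ for $F(u)=\exp(\kappa_-(u/(Ck))^p)$ and a sufficiently large absolute $C$.

Finally, $|W-\E W|\le|W-y_0|+\E|W-y_0|$. Since $F$ is increasing and convex, $\E F(|W-\E W|/2)\le2$.
\end{proof}

\section{VC-dimension Transfer Bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Fix $a_0\in X$. Scores are invariant under translation, so we may assume that $\varphi(a_0)=0$ for every $\varphi$.

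Given $\varphi$, choose points of $X$ whose images form a basis of maximal volume for the span of $\varphi(X)$. Pad the list with copies of $a_0$ to obtain \emph{anchors} $a_1,\dots,a_d$. By Cramer's rule, each $\varphi(x)$ with $x\in X$ is a linear combination of $\varphi(a_1),\dots,\varphi(a_d)$ with coefficients in $[-1,1]$.

Put $\epsilon=\rho\gamma/(40d^2)$. For $0\le i\le d$, the function $g_i(x)=-\|\varphi(x)-\varphi(a_i)\|^2$ belongs to $\Pi_1\mathcal F$ and takes values in $[-b,0]$. Place two maps in the same cell if they have the same anchors and, for each $i$, the subgraphs of their functions $g_i$ have the same trace on
\[
X\times\{-j\epsilon:\ 1\le j\le\lceil b/\epsilon\rceil\}.
\]
By (F3), the number of cells is at most the stated bound.

Let $\varphi,\varphi'$ lie in one cell, and put
\[
E(x,y)=\langle\varphi(x),\varphi(y)\rangle-\langle\varphi'(x),\varphi'(y)\rangle .
\]
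Their functions $g_i$ differ by at most $\epsilon$ on $X$. Polarization gives $|E(x,a_i)|\le\frac32\epsilon$ for all $x\in X$ and all $i$.

For $x,y\in X$, write $\varphi(y)=\sum_i\lambda_i\varphi(a_i)$ and $\varphi'(x)=\sum_j\lambda'_j\varphi'(a_j)$ with coefficients in $[-1,1]$. Then
\[
E(x,y)-\sum_i\lambda_iE(x,a_i)-\sum_j\lambda'_jE(a_j,y)+\sum_{i,j}\lambda_i\lambda'_jE(a_j,a_i)=0 .
\]
Indeed, the $\varphi$-part vanishes by the first expansion, and the $\varphi'$-part by the second. Hence $|E(x,y)|\le\frac32\epsilon(2d+d^2)\le5d^2\epsilon$.

A score is a linear combination of inner products whose coefficients have absolute sum at most $4$. So the scores of $\varphi$ and $\varphi'$ differ by at most $20d^2\epsilon$, and their margins by at most $40d^2\epsilon$. As $\Phi_\rho$ is $1/\rho$-Lipschitz, their losses differ by at most $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
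\textbf{One feature map.} With $C$ from Theorem~\ref{thm:conc}, put
\[
X_l=\kappa_-^{1/p}\big(\hat\ell_\varphi(\mathbf Z^l)-R(\varphi)\big)/C,
\]
and let $\bar X$ be the mean of the $X_l$. Then $\E e^{|X_l|^p}\le2$. Since $X_l^2\le1+|X_l|^p$, fact (F2) applies, and we use it when $V\le n$. When $V>n$, convexity and Markov's inequality give
\[
n|\bar X|^p\le\sum_l|X_l|^p\le n\ln2+V\le2V
\]
with probability at least $1-e^{-V}$. Also $|\hat R-R|\le1$ always. Thus, for every $\Lambda$, $\varphi$ and $V\ge1$,
\begin{equation}\label{eq:single}
\PP\big(|\hat R(\varphi)-R(\varphi)|>C_1\rate(\kappa_-,V)\big)\le2e^{-V}.
\end{equation}
A union bound proves the statement for finite $\mathcal D$.

\medskip\noindent\textbf{Symmetrization.} Put $N=2nm$ and $\gamma=1/(nk)$. Let $\mathcal N$ be the bound of Theorem~\ref{thm:cover} for $|X|=N^4$, and set
\[
V_0=\ln(16\mathcal N/\delta),\qquad \epsilon=C_1\rate(\kappa_-,V_0).
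\]
Let $\hat R'$ be computed from $n$ further independent episodes, and let $\mathcal A$ be the event
\[
\sup_\varphi|\hat R(\varphi)-\hat R'(\varphi)|>2\epsilon+2\gamma .
\]
By \eqref{eq:single}, each fixed $\varphi$ has $|\hat R'(\varphi)-R(\varphi)|\le\epsilon$ with probability at least $1/2$. Conditioning on the first $n$ episodes gives
\begin{equation}\label{eq:ghost}
\PP\Big(\sup_\varphi|\hat R(\varphi)-R(\varphi)|>3\epsilon+2\gamma\Big)\le2\PP(\mathcal A).
\end{equation}

\medskip\noindent\textbf{Reduction to a finite environment.} Draw a pool of $N^2$ independent categories from $\Lambda$, and $N^2$ independent points from each. Let $\Lambda^*$ be uniform over the resulting $N^2$ empirical measures. Let $\PP^*$ refer to drawing the pool and then $2n$ episodes from $\Lambda^*$.

These episodes are generated by choosing $2nk$ category indices, and $s+q$ point indices for each record. All indices are uniform, mutually independent and independent of the pool. The probability that a category index repeats, or that a point index repeats within a record, is at most
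\[
\frac{(2nk)^2}{2N^2}+\frac{2nk(s+q)^2}{2N^2}\le\frac18+\frac18 .
\]
Given that neither happens, and averaged over the pool, the episodes have exactly the law of $2n$ independent episodes from $\Lambda$. Hence $\PP(\mathcal A)\le2\PP^*(\mathcal A)$.

Now condition on the pool. Apply Theorem~\ref{thm:cover} to its points, and choose one representative from each cell. On $\mathcal A$, some representative has $\hat R$ or $\hat R'$ at distance more than $\epsilon$ from its risk under $\Lambda^*$. Since \eqref{eq:single} holds for $\Lambda^*$, we get
\[
\PP^*(\mathcal A)\le4\mathcal Ne^{-V_0}=\delta/4 .
\]
So the left side of \eqref{eq:ghost} is at most $\delta$. Finally, for the $V$ in the theorem, $V_0\le CV$ and $\gamma\le\rate(\kappa_-,V)$. Therefore $3\epsilon+2\gamma\le C\,\rate(\kappa_-,V)$.
\end{proof}

\section{Lower Bound for Every Meta-Learner}\label{app:lower}

Write $\kappa=\kappa_+$ and $h=\lfloor v/2\rfloor$, and note that $\kappa\le k$. Let $1\le G\le\kappa$ be an integer, to be chosen at the end. Set
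\[
\eta=\frac1{8s}\Big(\frac G\kappa\Big)^{1/s},\qquad
\lambda=\frac G{8k},\qquad
\beta=\frac12\min\Big\{1,\sqrt{\frac h{nG}}\Big\}.
\]
Let $e_1$ be the first basis vector of $\R^d$, and put $o_g=50s^2g\,e_1$ for $0\le g\le G$.

\medskip\noindent\textbf{The margin.} For a unit vector $w$ and a uniform unit vector $w'$, let $\zeta_\tau=\PP(\|w-w'\|^2\le\tau)$. We choose $\rho\le0.06$ such that
\begin{equation}\label{eq:zeta}
\zeta_\rho\le\frac1{100sk}.
\end{equation}
If $d\ge32\ln(100sk)$, take $\rho=0.06$ and apply (F4) with $t=1/4$. Otherwise take $\rho=(100sk)^{-2}$. Then the caps of Euclidean radius $\sqrt\rho$ around $100sk$ equally spaced points on a great circle are disjoint, which gives \eqref{eq:zeta}.

\medskip\noindent\textbf{The feature maps.} Inputs have the form $x=(x_0,\dots,x_h)\in(\R^d)^{h+1}$. Let $\mathcal D$ consist of the maps
\[
\varphi_\sigma(x)=x_0+\sum_{j=1}^h\sigma_jx_j,\qquad\sigma\in\{\pm1\}^h .
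\]

\medskip\noindent\textbf{The categories.} For $g\in[G]$ and a unit vector $w$, the \emph{ordinary} category $(g,w)$ has $x_1=\dots=x_h=0$ and
\[
x_0=\begin{cases}
o_g+w&\text{with probability }\eta,\\
o_g+2.2w+5s\,e_1&\text{with probability }(1-\eta)(1-1/s),\\
o_g+2.2w-5s(s-1)\,e_1&\text{with probability }(1-\eta)/s .
\end{cases}
\]
We call the first atom \emph{rare}.

For $j\in[h]$ and $y\in\{\pm1\}$, the \emph{hub} category $(g,w,j,y)$ is the point mass with
\[
x_0=\tfrac12(o_g+w),\qquad x_j=\tfrac y2(o_g-w),
\]
and all other blocks zero. If $\sigma_j=y$, then $\varphi_\sigma$ sends it to $o_g$ and we call it \emph{active}. Otherwise it is sent to $w=o_0+w$ and we call it \emph{idle}. Let $\mathcal X$ be the set of all atoms of all these categories.

\medskip\noindent\textbf{The environments.} For $\xi\in\{\pm1\}^h$, define $\Lambda_\xi$ as follows. Draw $g\in[G]$ and the unit vector $w$ independently and uniformly. With probability $1-\lambda$, output the ordinary category $(g,w)$. Otherwise draw $j\in[h]$ uniformly, take $y=\xi_j$ with probability $(1-\beta)/2$ and $y=-\xi_j$ otherwise, and output the hub $(g,w,j,y)$.

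Write $R_\xi$ for the risk under $\Lambda_\xi$, and $d_H$ for the Hamming distance.

\begin{lemma}\label{lem:gap}
For all $\sigma,\xi\in\{\pm1\}^h$,
\[
R_\xi(\varphi_\sigma)-R_\xi(\varphi_\xi)\ge\frac{\eta\beta}{100}\cdot\frac{d_H(\sigma,\xi)}h .
\]
\end{lemma}

\begin{proof}
The law of the embedded categories depends on $(\sigma,\xi)$ only through the probability of an active hub,
\begin{equation}\label{eq:pi}
\pi=\lambda\Big(\frac{1-\beta}2+\beta\,\frac{d_H(\sigma,\xi)}h\Big).
\end{equation}
Let $\tau$ be uniform on $(0,\rho)$, let $B$ be the ball \eqref{eq:balls} of a query, and let $M$ be the law of a prototype. The other $k-1$ prototypes are independent of $B$, so
\[
1-R_\xi(\varphi_\sigma)=\E(1-M(B))^{k-1}=:A(\pi).
\]
Split this expectation according to the type of the query's category:
\[
A(\pi)=(1-\lambda)A_{\rm ord}(\pi)+\pi A_{\rm act}(\pi)+(\lambda-\pi)A_{\rm idle}(\pi).
\]
Given the type, the law of $B$ does not depend on $\pi$. We bound the derivative of each term for $\pi\in[0,\lambda]$.

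All embedded atoms and prototypes of a category lie within $8s^2$ of one center $o_g$, with $g=0$ for idle hubs. Distinct centers are at least $50s^2$ apart, so a query can be blocked only by a prototype with the same center. For an ordinary or active query with center $o_g$, it follows that
\begin{equation}\label{eq:mass}
M(B)=m_B+\frac\pi G\,\mathbf 1\{o_g\in B\},
\end{equation}
where the contribution $m_B$ of the ordinary categories does not depend on $\pi$. For these queries, $(1-M(B))^{k-1}$ is nonincreasing in $\pi$.

\medskip\noindent\emph{Hub queries.} By \eqref{eq:mass}, the derivative of $\pi A_{\rm act}$ is at most $1$. Also
\[
A_{\rm idle}(\pi)=\E_\tau\big(1-(\lambda-\pi)\zeta_\tau\big)^{k-1},
\]
so the derivative of $(\lambda-\pi)A_{\rm idle}$ is at most $-1+2k\lambda\zeta_\rho$. The two hub terms together therefore have derivative at most
\begin{equation}\label{eq:hubs}
2k\lambda\zeta_\rho=\frac{G\zeta_\rho}4\le\frac1{400s}\le0.02\,\frac{\eta k}G .
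\end{equation}
The last step uses $\eta\ge G/(8s\kappa)$ and $\kappa\le k$.

\medskip\noindent\emph{Ordinary queries.} Suppose that the support of an ordinary category $(g,w')$ contains $i$ copies of the second atom and $j$ copies of the third. Its prototype is then
\[
o_g+aw'+5\big(i-(s-1)j\big)e_1\qquad\text{for some }a\in[1,2.2].
\]
Since $i+j\le s$, there are only three cases.
\begin{enumerate}
\item[(a)] If $i=j=0$, the prototype is $o_g+w'$. This has probability $\eta^s$.
\item[(b)] If $i=s-1$ and $j=1$, the prototype is $o_g+2.2w'$. This has probability $(1-\eta)^s(1-1/s)^{s-1}\ge7/(8e)>0.32$, where $0^0=1$.
\item[(c)] Otherwise $i\ne(s-1)j$. The prototype is then at distance at least $5-3.2=1.8$ from every point $o_g+w$ with $\|w\|=1$.
\end{enumerate}

For a query from the ordinary category $(g,w)$, let $\mathcal E$ be the event that the query is rare and its own prototype is in case (b). This event has probability at least $0.32\eta$. On $\mathcal E$, the ball $B$ has center $o_g+w$ and squared radius $1.44+\tau\le1.5$. In particular, $o_g\in B$.

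We bound $m_B$ on $\mathcal E$. A rival prototype in case (c) is outside $B$. One in case (a) is inside only if $\langle w,w'\rangle\ge1/4$, which by (F4) has probability at most $e^{-d/32}\le\kappa/k$. One in case (b) is inside only if $\|w-w'\|^2\le\rho$, because
\[
\|w-2.2w'\|^2=1.44+2.2\|w-w'\|^2 .
\]
Using $\eta^s\le G/(8\kappa)$, we conclude that on $\mathcal E$,
\[
M(B)\le\frac{\eta^s}G\cdot\frac\kappa k+\zeta_\rho+\frac\lambda G\le\frac1{8k}+\frac1{100k}+\frac1{8k}=\frac{0.26}k .
\]
Hence $(1-M(B))^{k-2}\ge0.74$ on $\mathcal E$. Differentiating with \eqref{eq:mass}, and dropping the nonpositive contribution from outside $\mathcal E$, gives
\[
(1-\lambda)A'_{\rm ord}(\pi)\le-\frac78\cdot0.32\eta\cdot0.74\cdot\frac{k-1}G\le-0.1\,\frac{\eta k}G .
\]

With \eqref{eq:hubs}, this yields $A'(\pi)\le-0.08\,\eta k/G$. The lemma now follows from \eqref{eq:pi} and $\lambda=G/(8k)$.
\end{proof}

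\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{(i)} For fixed $\sigma$, each score is $-\|\varphi_\sigma(x)\|^2$ plus an affine function of $\varphi_\sigma(x)$. By (F3), the corresponding subgraphs have VC-dimension at most $d+1$. If the subgraphs of $\Pi_1\mathcal F$ shatter $N\ge10(d+1)$ points, then
\[
2^N\le2^h\Big(\frac{eN}{d+1}\Big)^{d+1}\le2^{h+N/2},
\]
so $N\le2h\le v$. Since $v\ge10(d+1)$, the VC-dimension is at most $v$.

All embedded points have norm at most $58s^2G$, so we may take $b=(116s^2G)^2$. This gives $b/\rho\le Cs^6k^4$. If $d\ge32\ln(100sk)$, then $G=\kappa=1$ and $\rho=0.06$, so $b/\rho\le Cs^4$.

\medskip\noindent\textbf{(ii)} Give the meta-learner the parameters of its $nk$ training categories, from which it can generate the episodes itself. Suppose that $\xi$ and $\xi'$ differ in one coordinate. Since $\beta\le1/2$,
\[
\mathrm{KL}\big(\Lambda_\xi^{\otimes nk}\,\big\|\,\Lambda_{\xi'}^{\otimes nk}\big)
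=nk\,\frac\lambda h\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{nG\beta^2}{2h}\le\frac18 .
\]
By Pinsker's inequality, the total variation distance is at most $1/4$.

Let $\xi$ be uniform on $\{\pm1\}^h$ and write $\hat\varphi=\varphi_{\hat\sigma}$. Conditioning on the other coordinates of $\xi$ shows that $\PP(\hat\sigma_j\ne\xi_j)\ge\frac12(1-\frac14)=\frac38$ for each $j$. By Lemma~\ref{lem:gap}, for some $\xi$ the expected excess risk is at least
\begin{equation}\label{eq:assouad}
\frac{3\eta\beta}{800}=\frac3{12800\,s}\Big(\frac G\kappa\Big)^{1/s}\min\Big\{1,\sqrt{\frac h{nG}}\Big\}.
\end{equation}

It remains to choose $G$, which depends only on the parameters of the theorem:
\[
G=\begin{cases}
\lfloor\kappa\rfloor&\text{if }s=1,\\
1&\text{if }s\ge2\text{ and }h\le n,\\
\lfloor\min\{\kappa,h/n\}\rfloor&\text{if }s\ge2\text{ and }h>n .
\end{cases}
\]
The product of the last two factors in \eqref{eq:assouad} is then at least, respectively,
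\[
\frac12\min\Big\{1,\sqrt{\frac h{\kappa n}}\Big\},\qquad
\kappa^{-1/s}\sqrt{\frac hn},\qquad
\frac12\min\Big\{1,\Big(\frac h{\kappa n}\Big)^{1/s}\Big\}.
\]
Each of these is at least $\frac12\rate(\kappa,h)$. Since $h\ge v/4$, this is at least $\frac14\rate(\kappa,v)$, which proves (ii).

\medskip\noindent\textbf{(iii)} Apply (ii) to a minimizer $\hat\varphi$ of $\hat R$. By Lemma~\ref{lem:gap}, $\varphi_\xi$ minimizes $R_\xi$. Moreover, $\E\hat R(\hat\varphi)\le\E\hat R(\varphi_\xi)=R_\xi(\varphi_\xi)$. Hence
\[
\E\sup_{\varphi\in\mathcal D}\big(R_\xi(\varphi)-\hat R(\varphi)\big)\ge\E R_\xi(\hat\varphi)-R_\xi(\varphi_\xi)\ge\frac{c_0}s\,\rate(\kappa,v).\qedhere
\]
\end{proof}

\section{Transfer from Base Categories}\label{app:base}

\begin{proof}[Proof of Corollary~\ref{cor:base}]
We use the blocking argument of \citet{hoeffding}. Put the base categories in uniformly random order, and do the same with the images of each category. Form $n=\lfloor K/k\rfloor$ episodes from consecutive blocks of $k$ categories, using the first $s+q$ images of each.

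These are $n$ independent episodes from $\Lambda$. Given the training set, the conditional expectation of their empirical risk $\hat R(\varphi)$ is $\tilde R(\varphi)$. By Jensen's inequality and Theorem~\ref{thm:upper},
\[
\E\sup_\varphi|R(\varphi)-\tilde R(\varphi)|\le\E\sup_\varphi|R(\varphi)-\hat R(\varphi)|\le C\,\rate(\kappa_-,V)+\delta .
\]
Since $\delta=1/(nk)\le\rate(\kappa_-,V)$, the upper bound follows.

For the lower bound, a meta-learner that is told $k\lceil K/k\rceil\ge K$ categories can generate the whole training set itself. Theorem~\ref{thm:lower}(ii) therefore applies.
\end{proof}

\end{document}
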